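# Nearly Linear-Time Inversion of Gram and Stiffness Matrices of Shallow ReLU$^k$ Networks with Arbitrary Hidden Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The output layer of a shallow ReLU$^k$ network is determined by a dense linear system whose condition number grows like a power of the width $n$. We prove that, in every fixed dimension, this system can be solved in nearly linear time for every configuration of hidden parameters.

Let $K_s$ be the Gram matrix, or an integer-order stiffness matrix, of $n$ neurons multiplied by a standard smooth cutoff or by a Gaussian. Let $A=K_s+D$, where $D\succeq0$ is diagonal and may vanish. If $n\le e^L$ and $e^{-L}I\preceq A\preceq e^LI$, a deterministic algorithm computes a representation of a matrix $X$ with
$$\|X-A^{-1}\|_2\le e^{-L}\qquad\text{in }O(nL^C)\text{ arithmetic operations}.$$
No covering or quasi-uniformity condition is imposed, and the separation of the parameters enters only through its logarithm.

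The main step shows that the off-diagonal blocks of $A^{-1}$ have polylogarithmic numerical rank, although the underlying operator on parameter space is not elliptic. As a consequence, a near-best network can be computed from $m$ grid values of the target in time nearly linear in $m+n$.

## 1 Introduction

An approximation rate describes accuracy in terms of the number of unknowns. It describes accuracy in terms of work only if the unknowns can be computed at a comparable cost. Multigrid provides this link for finite elements. This paper provides it for shallow networks with prescribed hidden parameters.

Let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise, where $k\in\mathbb N_0$. Put $\widetilde x=(x,1)$ for $x\in\mathbb R^d$. Given parameters $\theta_j=(w_j,b_j)\in\mathbb S^d$, write
$$g_a(x)=\sum_{j=1}^na_j\sigma_k(\theta_j\cdot\widetilde x).$$
For quasi-uniform parameters, these networks approximate $\mathcal H^r$ functions at the optimal rate $n^{-r/d}$ up to $r=(d+2k+1)/2$ [14].

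To study such networks on a bounded domain, Liu, Mao and Xu [16] multiply the neurons by a smooth cutoff $\chi$ and consider
$$\varphi_\theta(x)=\chi(x)\sigma_k(\theta\cdot\widetilde x),\qquad (K_s)_{ij}=\langle\varphi_{\theta_i},\varphi_{\theta_j}\rangle_{\mathcal H^s(\mathbb R^d)}.\tag{1.1}$$
For antipodally quasi-uniform active parameters they prove
$$\lambda_j(K_s)\eqsim nj^{-\beta},\qquad \kappa(K_s)\eqsim n^\beta,\qquad \beta=\frac{d+2(k-s)+1}{d}.\tag{1.2}$$
Random or trained parameters can be much worse conditioned. Moreover, $K_s$ is dense, so Cholesky factorization takes order $n^3$ operations. Three questions arise.

1. Can systems with matrix $K_s$ be solved in nearly linear time?
2. Which geometric conditions on the hidden parameters does this require?
3. Can a near-best network be computed from function values at the same cost?

The difficulty is a lack of ellipticity. Near a parameter $\theta_0$, the matrix $K_0$ acts like a Fourier multiplier on parameter space. Each frequency direction corresponds to a point $x$ of the hyperplane $\theta_0\cdot\widetilde x=0$, and the symbol contains the factor $\chi(x)^2$. When $d\ge2$ and $\chi$ has compact support, the symbol therefore vanishes on an open cone. Two coefficient vectors oscillating at the same scale can have energies that differ by a power of $n$.

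We use a weaker property in place of ellipticity. After $e^{-L}$ is added to the angular part of the symbol, its logarithm has a Lipschitz constant polynomial in $L$. The main contributions are as follows.

1. **Structure of the inverse.** For every configuration and every nonnegative diagonal penalty, the blocks of $(K_s+D)^{-1}$ between separated clusters have polylogarithmic numerical rank (Theorem 4.1).

2. **Nearly linear-time inversion.** The inverse can be computed, stored and applied in nearly linear time (Theorem 4.2). For the unregularized matrices (1.1), with antipodal separation $\underline h$ and relative accuracy $\varepsilon$, the cost is
$$O\Big(n\log^C\frac{n}{\varepsilon\underline h}\Big).$$

3. **Recovery from function values.** From $m$ grid values of $f\in\mathcal H^r$, we compute a network whose error exceeds the best possible one by $O(m^{-(r-s)/d})$. The cost is nearly linear in $m+n$ (Theorem 4.4).

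The order $s$ is an integer throughout. The exponent $C$ depends on the dimension and is not optimized, so these are asymptotic results and we make no claim about practical running times.

Section 2 reviews related work. Sections 3 and 4 contain the preliminaries and the main results. Section 5 develops the localization estimates, and Section 6 completes the proofs.

## 2 Related work

### 2.1 Conditioning and solvers for shallow networks

Gram spectra have been determined on an interval [12], for the continuous ReLU operator on a ball [21], on the sphere [15], and for localized neurons [16]. In one dimension, hinge functions and hat functions span the same space, and this leads to solvers of linear complexity [4].

Mao, Xu and Xu [17] identify preconditioning as an open problem for linearized networks. They note that optimal preconditioners are known only for ReLU in one dimension. A related question for smooth activations is raised in [3]. We know of no earlier nearly linear bound for (1.1) with $d\ge2$, even under quasi-uniformity.

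General methods do not give such a bound. By (1.2), a low-rank preconditioner of the kind used in kernel regression [18] needs rank proportional to $n$ to achieve a bounded condition number. The usual conjugate gradient estimate, with the largest eigenvalues treated separately, gives about $n^{\beta/(\beta+2)}\ge n^{1/3}$ iterations.

### 2.2 Hierarchical approximation of inverses

We use the hierarchical matrix format and its arithmetic [8, 10], which are related to the fast multipole method [9]. Bebendorf and Hackbusch [2] introduced the use of iterated Caccioppoli inequalities to approximate inverses in this format. Their strategy has been extended to boundary element matrices [7], the fractional Laplacian [13], and radial basis interpolation [1]. Schäfer, Sullivan and Owhadi [19] obtain nearly linear algorithms for Green's functions of elliptic operators at homogeneously distributed points.

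These are the closest results to ours, and all of them use ellipticity. We follow the strategy of [2], in the hole-filling form due to Widman [20]. The new ingredient is a local energy inequality for a degenerate symbol that is uniform over all point configurations (Sections 5.2–5.4).

To turn approximability into an algorithm, we use the Newton–Schulz iteration with truncation, as studied in [11]. We prove that every exact iterate is compressible, so that no accurate initial guess is needed.

## 3 Preliminaries

Fix integers $d\ge1$ and $0\le s\le k$. Constants, including those in $\lesssim$ and $\eqsim$, depend only on $d,k,s$ and the localization data unless stated otherwise. They never depend on $n$ or the hidden parameters. For $L\ge2$, the notation $\operatorname{poly}(L)$ denotes a quantity bounded by $CL^C$.

We count operations in exact real arithmetic, including comparisons, square roots and integer parts. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

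### 3.1 Weights

**Definition 3.1.** A smooth function $\chi:\mathbb R^d\to[0,1]$ is a *regular weight* if, for some $C,\gamma\ge1$,
$$|\partial^\alpha\chi(x)|\le C^{|\alpha|+1}(\alpha!)^\gamma e^{-|x|}\qquad\text{for all }\alpha,\tag{3.1}$$
$$|\partial^\alpha\chi|\le C\chi\log^\gamma(e/\chi)\qquad\text{for }1\le|\alpha|\le\max\{s,1\},\tag{3.2}$$
and its derivatives of order at most $s$ can be evaluated to accuracy $e^{-L}$ in $\operatorname{poly}(L)$ operations. The right side of (3.2) is zero where $\chi=0$.

The Gaussian $e^{-|x|^2/4}$ is regular. So are the usual cutoffs. To see this, let
$$S(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\qquad(0<t<1),$$
extended by $0$ on the left and $1$ on the right. This function is of Gevrey class $2$, and $|S^{(j)}|\le C_jS\log^{2j}(e/S)$. Hence every finite combination
$$\chi(x)=1-\prod_i\Big(1-S\big(2-|x-x_i|^2/r_i^2\big)\Big)$$
is regular. For any $\Omega'\Subset\Omega$, one such function equals $1$ on $\Omega'$ and is supported in $\Omega$.

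From now on $\chi$ is regular and $K=K_s$. Thus $a^*Ka=\|\chi g_a\|_{\mathcal H^s}^2$ for $a\in\mathbb C^n$.

### 3.2 Parameter geometry

The antipodal distance is $\rho_\pm(\theta,\theta')=\arccos|\theta\cdot\theta'|$, and $\underline h=\min_{i\ne j}\rho_\pm(\theta_i,\theta_j)$. Distances and diameters of index sets refer to the corresponding parameters and to $\rho_\pm$.

For $\Lambda\ge1$, a pair of index sets $(\mathcal I,\mathcal J)$ is *$\Lambda$-admissible* if, for some $\varrho>0$,
$$\operatorname{dist}(\mathcal I,\mathcal J)\ge\varrho,\qquad\operatorname{diam}\mathcal I\le\Lambda\varrho.\tag{3.3}$$

Suppose $\chi$ is a compactly supported cutoff, and $U$ is a connected compact set with nonempty interior on which $\chi$ is positive. The active set $\mathcal A_\chi$ consists of the parameters whose hyperplanes meet $U$. By [16, Theorem 4.3],
$$\lambda_{\min}(K_s)\gtrsim\underline h^{\,2(k-s)+1}\qquad\text{if all }\theta_j\in\mathcal A_\chi.\tag{3.4}$$
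We use this estimate only to choose $L$ when there is no penalty.

### 3.3 Two standard tools

**(T1)** Suppose $|\partial^\alpha F|\le C^{|\alpha|+1}(\alpha!)^{\gamma_1}$ for all $\alpha$ on a cube of side $\operatorname{poly}(L)$. Then tensor Chebyshev interpolation of degree $\operatorname{poly}(L)$ approximates $F$ uniformly to accuracy $e^{-L}$. Its Lebesgue constant is $\operatorname{poly}(L)$.

**(T2)** A trigonometric polynomial in $d$ variables, of degree $N$ in each variable and with coefficient vector $c$, can be evaluated at any $n$ points to accuracy $e^{-L}\|c\|_1$ in $O(N^d\log(2N))+(N^d+n)\operatorname{poly}(L)$ operations. This is the nonuniform fast Fourier transform [5, 6].

## 4 Main results

Let $\theta_1,\dots,\theta_n\in\mathbb S^d$ be arbitrary, let $D\succeq0$ be diagonal, and put $A=K_s+D$. Choose $L\ge2$ so that
$$n\le e^L,\qquad e^{-L}I\preceq A\preceq e^LI.\tag{4.1}$$
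Increasing $L$ preserves (4.1), so $L$ also serves as the precision parameter.

**Theorem 4.1 (Off-diagonal ranks of the inverse).** Assume (4.1). For every $\Lambda$-admissible pair $(\mathcal I,\mathcal J)$ there is a matrix $R$ with
$$\operatorname{rank}R\le\Lambda^d\operatorname{poly}(L),\qquad\|(A^{-1})_{\mathcal I\mathcal J}-R\|_2\le e^{-L}.$$

This structure can be computed without forming $A$.

**Theorem 4.2 (Nearly linear-time inversion).** Assume (4.1). Given the parameters, $D$ and $L$, a deterministic algorithm computes in $n\operatorname{poly}(L)$ operations a representation of a matrix $X$ with
$$\|X-A^{-1}\|_2\le e^{-L}.$$
Storing $X$ and multiplying a vector by $X$ each cost $n\operatorname{poly}(L)$.

Since $\|K_s\|_2\lesssim n$, a ridge penalty $D=\lambda I$ with $0<\lambda\le1$ requires only $L=O(\log(2n/\lambda))$, whatever the parameters are. Without a penalty we have the following consequence.

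**Corollary 4.3 (Unregularized systems).** Let $n\ge2$, let all $\theta_j$ lie in $\mathcal A_\chi$, and suppose $\underline h>0$. Given $y\in\mathbb R^n$ and $0<\varepsilon<1/2$, one can compute $\widetilde a$ with
$$\|\chi g_{\widetilde a}-\chi g_a\|_{\mathcal H^s}\le\varepsilon\|\chi g_a\|_{\mathcal H^s},\qquad a=K_s^{-1}y,$$
in $O\big(n\log^C(n/(\varepsilon\underline h))\big)$ operations.

Independent parameters with a bounded density on $\mathcal A_\chi$ satisfy $\underline h\ge n^{-3/d}$ with probability $1-O(n^{-1})$, by a union bound. The cost is then $O(n\log^C(n/\varepsilon))$.

**Remark 4.1 (Optimal preconditioning).** Run the algorithm with $2L$ in place of $L$. The symmetric part of $X$ then preconditions, with bounded condition number, every matrix spectrally equivalent to $A$. This includes the empirical Gram matrix of any sample satisfying a Marcinkiewicz–Zygmund inequality, such as those in [16, Theorem 4.6]. Discrete least squares on such a sample takes $O(\log(1/\varepsilon))$ conjugate gradient iterations.

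We next include the computation of the right-hand side. To fix the period, suppose $\operatorname{supp}\chi\subset\Omega\subset\mathbb B^d$. Multiplication by a second cutoff turns a target in $\mathcal H^r(\Omega)$ into a $2\pi$-periodic one without changing $\chi f$. Define
$$\mathcal R_f(a)=\big(\|\chi f-\chi g_a\|_{\mathcal H^s(\mathbb R^d)}^2+a^\top Da\big)^{1/2}.$$

**Theorem 4.4 (Recovery from function values).** Assume (4.1), and let $f\in\mathcal H^r(\mathbb T^d)$ with $r>\max\{d/2,s\}$. From the values of $f$ on a uniform grid of $m=(2N+1)^d\le e^L$ points, one can compute in $(m+n)\operatorname{poly}(L)$ operations a vector $\widetilde a$ with
$$\mathcal R_f(\widetilde a)\le\min_a\mathcal R_f(a)+Cm^{-\frac{r-s}{d}}\|f\|_{\mathcal H^r}.$$
Here the constants also depend on $r$.

For example, take $s=0$, parameters quasi-uniform on $\mathbb S^d$, and the penalty $D=n^{-(2k+1)/d}I$ of [16, Theorem 4.7]. For $r\le(d+2k+1)/2$, the approximation and coefficient bounds of [14, Theorem 2.2] give $\min\mathcal R_f\lesssim n^{-r/d}\|f\|_{\mathcal H^r}$. The optimal rate is thus attained from $m\eqsim n$ values in $O(n\log^Cn)$ operations, for every $k$.

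**Remark 4.2 (The role of localization).** Theorem 4.1 fails for indicator weights. Let $k=s=0$, and let $\chi$ be the indicator of $[0,1]^2$. Consider the two separated families
$$\sigma_0\big(\tfrac iN-x_1-x_2\big),\qquad\sigma_0\big(x_1-x_2-\tfrac{j-1}N\big),\qquad1\le i,j\le N.$$
The block of $K$ between them has entries $(i-j+1)_+^2/(4N^2)$. It is triangular Toeplitz, with generating function $(1+z)(1-z)^{-3}/(4N^2)$. Its inverse has entries $O(N^2)$, so all its singular values are $\gtrsim N^{-3}$.

For $D=N^6I$ we have $A^{-1}=N^{-6}I-N^{-12}K+O(N^{-16})$. With $L=16\log N$ and $N$ large, every $e^{-L}$-approximation of the corresponding block of $A^{-1}$ therefore has rank $N$. We leave open whether another method gives nearly linear time for indicator weights.

## 5 Localization in parameter space

We first approximate the off-diagonal blocks of $K$. We then express the energy of a small cluster through a Fourier symbol and deduce an estimate for cutoffs in parameter space. These results lead to Proposition 5.5, which contains Theorem 4.1.

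### 5.1 The kernel away from the diagonal

Extend (1.1) to nonzero $\theta\in\mathbb R^{d+1}$, and put $\mathcal K(\theta,\theta')=\langle\varphi_\theta,\varphi_{\theta'}\rangle_{\mathcal H^s}$.

**Lemma 5.1.** The kernel $\mathcal K$ is bounded and Lipschitz on $\mathbb S^d\times\mathbb S^d$. There is $\gamma_1$ such that, if $\theta,\theta'\in\mathbb S^d$ and $\rho_\pm(\theta,\theta')\ge\varrho>0$, then
$$|\partial_v^\alpha\mathcal K(\theta+v,\theta')|\le C^{|\alpha|+1}(\alpha!)^{\gamma_1}\varrho^{-|\alpha|},\qquad|v|\le\varrho/4.\tag{5.1}$$
For $|\theta|,|\theta'|\le2$, the value $\mathcal K(\theta,\theta')$ can be computed to accuracy $e^{-L}$ in $\operatorname{poly}(L)$ operations.

*Proof.* By Leibniz's rule, $\mathcal K$ is a finite sum of polynomials in $(\theta,\theta')$ multiplied by integrals
$$F(\theta,\theta')=\int_{\mathbb R^d}V(x)\,\sigma_\nu(\theta\cdot\widetilde x)\,\sigma_{\nu'}(\theta'\cdot\widetilde x)\,dx.$$
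Here $0\le\nu,\nu'\le k$, and $V$ is a product of two derivatives of $\chi$ of order at most $s$.

Fix a Gevrey function $\eta$ supported in $[1,2]$ with integral one. Set $\widetilde V(tx,t)=V(x)\eta(t)t^{-d-\nu-\nu'}$, extended by zero. By homogeneity,
$$F(\theta,\theta')=\int_{\mathbb R^{d+1}}\widetilde V(Y)\,\sigma_\nu(\theta\cdot Y)\,\sigma_{\nu'}(\theta'\cdot Y)\,dY.$$
The function $\widetilde V$ satisfies (3.1) with a larger Gevrey exponent and with decay $e^{-c|Y|}$. Boundedness and the Lipschitz property follow. When $\nu=0$, we use that two half-spaces differ on a wedge whose angle is the distance between their normals.

For (5.1), choose $u$ with $\theta\cdot u=1$, $\theta'\cdot u=0$ and $|u|\le1/\sin\varrho\le\pi/(2\varrho)$. The map $T_v=I+uv^\top$ satisfies
$$\theta\cdot T_vY=(\theta+v)\cdot Y,\qquad\theta'\cdot T_vY=\theta'\cdot Y.$$
Hence
$$F(\theta+v,\theta')=\frac1{1+u\cdot v}\int\widetilde V(T_v^{-1}Y)\,\sigma_\nu(\theta\cdot Y)\,\sigma_{\nu'}(\theta'\cdot Y)\,dY.$$
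The nonsmooth factors no longer depend on $v$. Both $T_v^{-1}$ and $(1+u\cdot v)^{-1}$ are holomorphic and bounded on the complex ball $|v|\le\varrho/2$. Also $|T_v^{-1}Y|\ge|Y|/2$ for real $v$ in this ball. Cauchy's estimates and Faà di Bruno's formula bound the $\alpha$-th derivative of the smooth factors by
$$C^{|\alpha|+1}(\alpha!)^{C}\varrho^{-|\alpha|}(1+|Y|)^{|\alpha|}e^{-c|Y|/2}.$$
Integration in $Y$ proves (5.1).

To evaluate $F$, restrict the first integral to $[-CL,CL]^d$ and replace $V$ by a polynomial using (T1). It remains to integrate a polynomial of degree $\operatorname{poly}(L)$ over a polytope with at most $2d+2$ facets. This is done exactly after triangulation. ∎

**Lemma 5.2.** If (3.3) holds, then $K_{\mathcal I\mathcal J}$ is entrywise within $e^{-L}$ of a matrix of rank $\Lambda^{d+1}\operatorname{poly}(L)$. For fixed $\Lambda$ and given $\varrho$, its factors can be computed in $(|\mathcal I|+|\mathcal J|)\operatorname{poly}(L)$ operations.

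*Proof.* The parameters indexed by $\mathcal I$ lie in two antipodal balls of radius $\Lambda\varrho$. They therefore occupy $O(\Lambda^{d+1})$ cubes of a grid in $\mathbb R^{d+1}$ whose cubes have diameter $\varrho/4$. On each occupied cube, (5.1) and (T1) give an interpolant
$$\mathcal K(\theta,\theta_j)\approx\sum_lP_l(\theta)\mathcal K(\vartheta_l,\theta_j),\qquad j\in\mathcal J,$$
with $\operatorname{poly}(L)$ nodes $\vartheta_l$ independent of $j$. This is the required factorization, and Lemma 5.1 supplies its entries. ∎

### 5.2 The energy of a small cluster

Fix $\theta_0\in\mathbb S^d$, and identify $\theta_0^\perp$ with $\mathbb R^d$. Whenever $c_j=\theta_j\cdot\theta_0\ne0$, write
$$\theta_j=c_j(\theta_0+v_j),\qquad v_j\in\theta_0^\perp,\qquad|v_j|=\tan\rho_\pm(\theta_j,\theta_0).$$
For a compactly supported function $\phi$ on $\mathbb R^d$, let $\phi a$ be the vector with entries $\phi(v_j)a_j$. We put $\phi(v_j)=0$ if $c_j=0$. Fix a radius
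$$0<\ell\le\frac{L^{-\gamma-2}}{4\sqrt d}.\tag{5.2}$$

We call $a\in\mathbb C^n$ *$p$-balanced* if it is supported on $\{j:|v_j|_\infty\le2\ell\}$ and
$$\sum_{c_j>0}a_jc_j^kv_j^\alpha=\sum_{c_j<0}a_jc_j^kv_j^\alpha=0\qquad\text{for }|\alpha|\le p.$$
Associate with $a$ the measure
$$\mu_a=\sum_j\operatorname{sgn}(c_j)\,c_j^ka_j\,\delta_{v_j}.$$
Then $\mu_{\phi a}=\phi\mu_a$.

For $c<0$ and $t\ne0$ we have $\sigma_k(ct)=c^k(t^k-\sigma_k(t))$. If $a$ is $k$-balanced, the polynomial terms cancel. Thus, almost everywhere and for $|\alpha|\le s$,
$$\partial^\alpha g_a(x)=G_\alpha(\widetilde x),\qquad G_\alpha(Y)=\int\sigma_{k-|\alpha|}\big((\theta_0+v)\cdot Y\big)\,\pi_\alpha(v)\,d\mu_a(v),\tag{5.3}$$
where $\pi_\alpha$ is a polynomial of degree at most $|\alpha|$ with bounded coefficients.

For $0\le\nu\le k$, define a weight on $\mathbb S^d$ by
$$W_\nu(\widetilde x/|\widetilde x|)=e^{-L}+\chi(x)^2|\widetilde x|^{d+2\nu+1},$$
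and let $W_\nu=e^{-L}$ on the closed lower hemisphere. This is a bounded $C^1$ function, and
$$|\nabla\log W_\nu|\lesssim L^{\gamma+2}.\tag{5.4}$$
Indeed, (3.1) gives $|\widetilde x|\lesssim\log(e/\chi(x))$, and the spherical gradient is at most $|\widetilde x|^2$ times the Euclidean one. By (3.2),
$$|\nabla W_\nu|\lesssim\chi^2|\widetilde x|^{d+2\nu+1}\log^{\gamma+2}(e/\chi).$$
The right side is $O(L^{\gamma+2}W_\nu)$ where $\chi\ge e^{-L}$, and $O(e^{-L})$ elsewhere.

Finally, with $\widehat\mu(\xi)=\int e^{-\mathrm i\xi\cdot v}d\mu(v)$ for $\xi\in\theta_0^\perp$, set
$$\mathfrak m_\nu(\xi)=\frac{W_\nu(\xi/|\xi|)+W_\nu(-\xi/|\xi|)}{|\xi|^{d+2\nu+1}},\qquad\mathcal E(a)=\sum_{|\alpha|\le s}\int_{\mathbb R^d}\mathfrak m_{k-|\alpha|}\,\big|\widehat{\pi_\alpha\mu_a}\big|^2\,d\xi.$$

**Lemma 5.3.** There is $B_0=\operatorname{poly}(L)$ such that every $k$-balanced $a$ satisfies
$$a^*Ka\le B_0\big(\mathcal E(a)+e^{-L}\|a\|_1^2\big),\qquad\mathcal E(a)\le B_0\big(a^*Ka+e^{-L}\|a\|_1^2\big).$$

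*Proof.* Splitting according to whether $\chi\ge e^{-4L}$, we obtain from (3.2)
$$|\partial^\alpha\chi|\lesssim L^\gamma\chi+e^{-L}\chi^{1/4},\qquad|\alpha|\le s.$$
Also $\|\chi^{1/4}\partial^\alpha g_a\|_{\mathcal L^2}\lesssim\|a\|_1$. Leibniz's rule gives
$$\|\partial^\alpha(\chi g_a)-\chi\partial^\alpha g_a\|_{\mathcal L^2}\lesssim L^\gamma\sum_{|\alpha'|<|\alpha|}\|\chi\partial^{\alpha'}g_a\|_{\mathcal L^2}+e^{-L}\|a\|_1.$$
By induction on $|\alpha|$, both asserted inequalities hold with $\sum_{|\alpha|\le s}\|\chi\partial^\alpha g_a\|_{\mathcal L^2}^2$ in place of $\mathcal E(a)$.

Fix $\alpha$, and put $\nu=k-|\alpha|$ and $\mu=\pi_\alpha\mu_a$. Central projection has surface element $dS=|\widetilde x|^{-d-1}dx$, and $G_\alpha$ is homogeneous of degree $\nu$. Therefore
$$\int_{\mathbb S^d}W_\nu|G_\alpha|^2\,dS=\|\chi\partial^\alpha g_a\|_{\mathcal L^2}^2+O(e^{-L}\|a\|_1^2).$$

Now parametrize the sphere by $Y=(t\theta_0+y)/\sqrt{1+t^2}$, with $t\in\mathbb R$ and $y\in\mathbb S^{d-1}\subset\theta_0^\perp$. Then $dS=(1+t^2)^{-(d+1)/2}dt\,dy$ and
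$$G_\alpha(Y)=(1+t^2)^{-\nu/2}H_y(t),\qquad H_y(t)=\int\sigma_\nu(t+v\cdot y)\,d\mu(v).$$
The moments of $\mu$ vanish up to order $\nu$, so $H_y(t)=0$ for $|t|>2\sqrt d\,\ell$. On the remaining band, $W_\nu(Y)\eqsim W_\nu(y)$ by (5.2) and (5.4).

Differentiating $H_y$ a total of $\nu+1$ times gives $(\mathrm i\tau)^{\nu+1}\widehat H_y(\tau)=\nu!\,\widehat\mu(-\tau y)$. Plancherel's theorem and polar coordinates now yield
$$\int_{\mathbb S^d}W_\nu|G_\alpha|^2dS\eqsim\int_{\mathbb S^{d-1}}W_\nu(y)\int_{\mathbb R}\frac{|\widehat\mu(\tau y)|^2}{|\tau|^{2\nu+2}}\,d\tau\,dy=\int_{\mathbb R^d}\mathfrak m_\nu|\widehat\mu|^2d\xi.$$
Summing over $\alpha$ completes the proof. ∎

### 5.3 Cutoffs in parameter space

In the next lemma, the constant in front of $\mathcal E(a)$ is independent of the number and the bandwidth of the cutoffs. Sharper cutoffs only require more vanishing moments.

**Lemma 5.4.** Let $P\ge1$ and $N\le e^L$. Let $\phi_1,\dots,\phi_N\ge0$ be continuous and compactly supported, with
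$$\sum_{t=1}^N\phi_t\le1,\qquad\int_{|\xi|_\infty>P/\ell}|\widehat\phi_t|\,d\xi\le e^{-L}.$$
Put $p=\lceil C_1PL^{\gamma+2}\rceil$, where $C_1$ is a sufficiently large constant. If $a$ is $k$-balanced and every $\phi_ta$ is $p$-balanced, then
$$\sum_{t=1}^N\mathcal E(\phi_ta)\lesssim\mathcal E(a)+Ne^{-2L}\|a\|_1^2.$$

*Proof.* We treat one term of $\mathcal E$, again writing $\nu=k-|\alpha|$ and $\mu=\pi_\alpha\mu_a$. Set $R=6\sqrt d\,PL^{\gamma+2}$.

*Low frequencies.* The measure $\phi_t\mu$ annihilates polynomials of degree less than $p'=p-s+1$. For $|\xi|\le R/\ell$ and $C_1$ large, Taylor's formula gives
$$|\widehat{\phi_t\mu}(\xi)|\lesssim\frac{(2\sqrt d\,\ell|\xi|)^{p'}}{p'!}\|a\|_1\le e^{-L}\Big(\frac{\ell|\xi|}R\Big)^{k+1}\|a\|_1.$$
Since $\mathfrak m_\nu\lesssim|\xi|^{-d-2\nu-1}$ and $\nu\le k$, this region contributes $O(e^{-2L}\|a\|_1^2)$ for each $t$.

*High frequencies.* Let $\phi_t^\flat$ be obtained by restricting $\widehat\phi_t$ to $|\xi|_\infty\le P/\ell$. Then $\|\phi_t-\phi_t^\flat\|_\infty\le e^{-L}$, and so $\sum_t|\phi_t^\flat|^2\le4$. The integral of $\mathfrak m_\nu$ over $|\xi|>R/\ell$ is bounded. Hence replacing $\phi_t$ by $\phi_t^\flat$ costs a factor $2$ and an error $O(e^{-2L}\|a\|_1^2)$.

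Tile frequency space by cubes $Q$ of side $P/\ell$, and define $f_Q\in\mathcal L^2$ by $\widehat f_Q=\mathbf 1_{3Q}\widehat\mu$. The Fourier transforms of $\phi_t^\flat\mu$ and $\phi_t^\flat f_Q$ agree on $Q$. By Plancherel's theorem,
$$\sum_t\int_Q|\widehat{\phi_t^\flat\mu}|^2\le4\int_{3Q}|\widehat\mu|^2.$$
Suppose $Q$ meets $\{|\xi|>R/\ell\}$. On $3Q$, the length of $\xi$ varies by a bounded factor and its direction varies by $O(L^{-\gamma-2})$. Thus (5.4) gives $\sup_{3Q}\mathfrak m_\nu\lesssim\inf_{3Q}\mathfrak m_\nu$. We may therefore insert $\mathfrak m_\nu$ on both sides and sum over these cubes, using the bounded overlap of the cubes $3Q$. ∎

### 5.4 Off-diagonal blocks of resolvents

The algorithm requires complex shifts, so we allow a complex diagonal matrix $Z$. Let $|Z|$ be its entrywise modulus, and put
$$M=K+Z,\qquad\mathcal N(a)=a^*(K+|Z|)a.$$
By Cauchy–Schwarz, $|\langle Ma,a'\rangle|\le\mathcal N(a)^{1/2}\mathcal N(a')^{1/2}$.

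**Proposition 5.5.** Suppose $n\le e^L$, $\|Z\|_2\le e^L$ and
$$|a^*Ma|\ge\tfrac17\max\{\mathcal N(a),\,e^{-L}\|a\|_2^2\}\qquad\text{for all }a\in\mathbb C^n.\tag{5.5}$$
For every $\Lambda$-admissible pair, $(M^{-1})_{\mathcal I\mathcal J}$ is within $e^{-L}$, in spectral norm, of a matrix of rank $\Lambda^d\operatorname{poly}(L)$.

*Proof.* We may assume that $L$ is large. The preceding lemmas will be applied with $L_1=9L$ in place of $L$.

**Step 1: Reduction to a small cluster.** With $\varrho$ from (3.3), let
$$\ell=\frac{\min\{\varrho,L_1^{-\gamma-2}\}}{4\sqrt d}.$$
Partition $\mathcal I$ into $O((\Lambda+L_1^{\gamma+2})^d)$ nonempty sets, each within distance $\ell/2$ of a parameter indexed by $\mathcal I$. Fix one such set $\mathcal I_0$, and use the chart at its center $\theta_0$. Then $|v_j|_\infty\le\ell$ on $\mathcal I_0$, and the box $|v|_\infty\le2\ell$ contains no index of $\mathcal J$.

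Let $y$ be a unit vector supported on $\mathcal J$, and let $a=M^{-1}y$. By (5.5),
$$\|a\|_2\le7e^L,\qquad\|a\|_1^2\le49e^{3L}.\tag{5.6}$$
We shall specify $\operatorname{poly}(L)$ homogeneous linear conditions on $a$, independent of $y$, which imply
$$\|a_{\mathcal I_0}\|_2\le e^{-2L}.\tag{5.7}$$
Then $(M^{-1})_{\mathcal I_0\mathcal J}$ has norm at most $e^{-2L}$ on a subspace of codimension $\operatorname{poly}(L)$. It is therefore within $e^{-2L}$ of a matrix of rank $\operatorname{poly}(L)$. Stacking the at most $n$ pieces gives an error of at most $\sqrt n\,e^{-2L}\le e^{-L}$, as required.

**Step 2: Nested cutoffs.** An integer $N=\operatorname{poly}(L)$ will be chosen in Step 4. Put $\Delta=\ell/N$ and $J=\lceil2L_1\rceil$. Let $\eta$ be the $J$-fold convolution of the uniform probability density on $[-\Delta/(20J),\Delta/(20J)]^d$.

Define $\Psi_r=\mathbf 1_{[-r,r]^d}*\eta$. This function equals one for $|v|_\infty\le r-\Delta/20$ and zero for $|v|_\infty\ge r+\Delta/20$. For $r\le2\ell$,
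$$|\widehat\Psi_r(\xi)|\le(4\ell)^d\prod_{i=1}^d\min\Big\{1,\Big(\frac{20J}{\Delta|\xi_i|}\Big)^J\Big\}.$$
With $P=20eJN$, it follows for large $L$ that
$$\int_{|\xi|_\infty>P/\ell}|\widehat\Psi_r|\le C(JN)^de^{-J}\le\tfrac12e^{-L_1}.$$

For $1\le t\le N$, set $r_t=\ell+(t-\frac12)\Delta$ and
$$\psi_t=\Psi_{r_t},\qquad\psi_t^\pm=\Psi_{r_t\pm\Delta/4},\qquad\phi_t=\psi_t-\psi_t^-,\qquad\phi_t'=\psi_t^+-\psi_t.$$
All these functions are nonnegative and supported in $|v|_\infty\le2\ell$. The functions $\phi_t+\phi_t'$ are at most one and have disjoint supports. Hence the $2N$ functions $\phi_t,\phi_t'$ satisfy the hypotheses of Lemma 5.4. Moreover,
$$\phi_t\psi_u=\phi_t,\qquad\phi_t'\psi_u=\phi_t'\qquad\text{for }t<u.\tag{5.8}$$

**Step 3: The linear conditions.** First, require $\psi_ta$, $\phi_ta$ and $\phi_t'a$ to be $p$-balanced for every $t$, with $p$ from Lemma 5.4. These are at most $6N(p+1)^d$ conditions.

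Next, the indices in the support of $\psi_t$ and those in the support of $1-\psi_t^+$ are at distance $\gtrsim\Delta$. They therefore form a $CN$-admissible pair. The same holds for $\psi_t^-$ and $\phi_t'$.

Lemma 5.2 gives approximations of the two corresponding blocks of $K$, of rank $\operatorname{poly}(L)$ and with entrywise error $e^{-L_1}$. Require their transposes to annihilate $\psi_ta$ and $\psi_t^-a$, respectively. Then
$$|\langle K(1-\psi_t^+)a,\psi_ta\rangle|+|\langle K\phi_t'a,\psi_t^-a\rangle|\le2e^{-L_1}\|a\|_1^2\lesssim e^{-6L}.\tag{5.9}$$
In total we have imposed $\operatorname{poly}(L)$ conditions.

**Step 4: The energy inequality.** Put $E_t=\mathcal N(\psi_ta)$. Since $Ma=y$ vanishes on the support of $\psi_t$ and $Z$ is diagonal,
$$\begin{aligned}\langle M\psi_ta,\psi_ta\rangle&=-\langle M(1-\psi_t)a,\psi_ta\rangle\\&=-\langle M\phi_t'a,\phi_ta\rangle-\langle K\phi_t'a,\psi_t^-a\rangle-\langle K(1-\psi_t^+)a,\psi_ta\rangle.\end{aligned}$$
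By (5.5) and (5.9),
$$E_t\lesssim\mathcal N(\phi_ta)+\mathcal N(\phi_t'a)+e^{-6L}.$$

Sum over $t<u$ and use (5.8). The terms involving $|Z|$ add up to at most $E_u$, because the squares of the cutoffs sum to at most one. For the terms involving $K$, apply the first inequality of Lemma 5.3, then Lemma 5.4 to the vector $\psi_ua$, and then the second inequality of Lemma 5.3. We obtain
$$\sum_{t<u}E_t\le BE_u+\delta,\qquad B=CB_0^2,\qquad\delta=\operatorname{poly}(L)\,e^{-6L}.\tag{5.10}$$
The number $B$ does not depend on $N$. We may therefore choose $N=1+\lceil(B+1)L_1\rceil$.

With $S_u=\sum_{t\le u}E_t$, inequality (5.10) is equivalent to
$$S_{u-1}-\delta\le\frac B{B+1}(S_u-\delta).$$
Since $\|K+|Z|\|_2\lesssim e^L$, (5.6) gives $S_N\lesssim Ne^{3L}$. Iteration yields
$$E_1\le\delta+e^{-L_1}S_N\le\operatorname{poly}(L)\,e^{-6L}.$$
Finally, $\psi_1=1$ on $\mathcal I_0$. Hence (5.5) gives $\|a_{\mathcal I_0}\|_2^2\le7e^LE_1\le e^{-4L}$ for large $L$. This is (5.7). ∎

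## 6 Proofs of the main results

### 6.1 Proof of Theorem 4.1

Apply Proposition 5.5 with $Z=D$. Then $\mathcal N(a)=a^*Aa$, and the hypotheses follow from (4.1). ∎

### 6.2 Proof of Theorem 4.2

Again we may assume that $L$ is large.

#### 6.2.1 The matrix format

We first remove coincidences among the parameters. Round them to a fine grid and add small offsets that are distinct for distinct indices. This moves each parameter by at most $e^{-6L}$ and makes $\underline h\ge e^{-CL}$. By Lemma 5.1, it changes $A$ by $O(e^{-5L})$ and $A^{-1}$ by $O(e^{-3L})$. After replacing $L$ by $L+1$, we may thus assume both (4.1) and $\underline h\ge e^{-CL}$.

Put $z_j=\theta_j\theta_j^\top$, so that $\|z_i-z_j\|_F\eqsim\rho_\pm(\theta_i,\theta_j)$. Subdivide $[-2,2)^{(d+1)^2}$ dyadically and retain the occupied cubes. A *block* is a pair of cubes of the same level which do not touch, but whose parents touch or coincide.

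The blocks of levels at most $T=O(L)$ partition the off-diagonal entries. They are $\Lambda$-admissible for a fixed $\Lambda$, and each cube belongs to $O(1)$ blocks. The occupied cubes and their neighbors are found by sorting, in $n\operatorname{poly}(L)$ operations.

Let $\mathscr H(q)$ be the set of real matrices that have rank at most $q$ on each block. We store the diagonal and the factors of each block. Storage and multiplication by a vector then cost $O(nqT)$.

The following lemma is a version of the standard arithmetic of [8]. We include a proof because our points are arbitrary.

**Lemma 6.1.** If $X,Y\in\mathscr H(q)$, then $XY\in\mathscr H(CqT)$, and its representation can be computed in $O(nq^2T^2)$ operations.

*Proof.* Call a rank-one matrix an *atom of the cube $Q$* if both its factors are supported on points in the concentric cube $7Q$. Both $X$ and $Y$ are sums of $O(q)$ atoms per cube, with the diagonal entries assigned to level $T$. Let $X_{(t)}$ and $Y_{(t)}$ collect the atoms of level $t$. Then
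$$XY=\sum_tX_{(t)}\sum_{t'\ge t}Y_{(t')}+\sum_t\Big(\sum_{t'>t}X_{(t')}\Big)Y_{(t)}.$$

Let $uv^\top$ be an atom of a cube $Q$ in $X_{(t)}$. The vector $v^\top\sum_{t'\ge t}Y_{(t')}$ involves only atoms supported in $21Q$. It can be computed in $O(qT)$ operations per point of $21Q$. The second sum is treated in the same way. By bounded overlap, $O(nq^2T^2)$ operations express $XY$ as a sum of $O(q)$ rank-one terms per cube, with factors supported in $21Q$.

A block of level $t$ meets no term of level greater than $t+C$, since the support of such a term is smaller than the gap between the two cubes. It meets $O(q)$ terms of each remaining level. Restricting these terms gives its factors. The diagonal is read off in the same way. ∎

Given a matrix $Y$ in this format with block ranks $\operatorname{poly}(L)$, and $\delta=e^{-CL}$, we can compute a truncation $\mathcal T_qY\in\mathscr H(q)$ with
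$$\|Y-\mathcal T_qY\|_F\le\operatorname{dist}_F(Y,\mathscr H(q))+\delta.\tag{6.1}$$
On each block, orthogonalize the factors and truncate an approximate singular value decomposition of the small core matrix. The total cost is $n\operatorname{poly}(L)$.

#### 6.2.2 Compressibility of the iterates

Put $A_0=A/(2e^L)$. Its spectrum lies in $[\epsilon,\frac12]$, where $\epsilon=e^{-2L}/2$. The Newton–Schulz iterates are
$$X_0=I,\qquad X_{t+1}=2X_t-X_tA_0X_t.$$
They satisfy $X_t=F_t(A_0)$, where
$$F_t(\zeta)=\frac{1-(1-\zeta)^{2^t}}\zeta.$$
In particular,
$$\|A_0X_t\|_2\le1,\qquad\|X_t\|_2\le\epsilon^{-1},\qquad\|X_t-A_0^{-1}\|_2\le\epsilon^{-1}e^{-2^t\epsilon}.\tag{6.2}$$

**Lemma 6.2.** Let $\delta=e^{-20L}$. There is $q=\operatorname{poly}(L)$ such that $\operatorname{dist}_F(X_t,\mathscr H(q))\le\delta$ for all $t\ge0$.

*Proof.* Let $\Gamma$ be the boundary of $\{\epsilon/2\le|\zeta|\le1,\ |\arg\zeta|\le\pi/4\}$. On $\Gamma$ we have $|1-\zeta|\le1$, and hence $|F_t|\le4/\epsilon$ uniformly in $t$. Cauchy's formula reads
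$$X_t=\frac1{2\pi\mathrm i}\int_\Gamma F_t(\zeta)(\zeta-A_0)^{-1}d\zeta.$$

For $x\in[\epsilon,\frac12]$ and $\zeta\in\Gamma$ we have $|x-\zeta|\ge(x+|\zeta|)/3$. Consequently,
$$|x-\zeta'|\ge\frac{x+|\zeta'|}7\qquad\text{if }|\zeta'-\zeta|\le|\zeta|/6.\tag{6.3}$$
Apply (6.3) to the Rayleigh quotients of $A_0$. It shows that $M=A-2e^L\zeta'I$ satisfies (5.5), with $Z=D-2e^L\zeta'I$.

Split $\Gamma$ into $O(L)$ arcs, each contained in a disc with center $\zeta\in\Gamma$ and radius $|\zeta|/12$. On each disc, interpolate the resolvent at $p=\lceil CL\rceil$ equally spaced boundary points. By (6.3), the resolvent is holomorphic and bounded by $7/\epsilon$ on the doubled disc. The interpolation error is therefore $O(2^{-p}/\epsilon)$. The Lagrange polynomials are bounded by one on the original disc.

It follows that $X_t$ is within $e^{-23L}$, in spectral norm, of a linear combination of $O(L^2)$ resolvents at points satisfying (6.3). The coefficients are $O(1/\epsilon)$. Apply Proposition 5.5 to each resolvent, with a sufficiently large multiple of $L$ in place of $L$. Every block of $X_t$ is then within $e^{-22L}$ of a matrix of rank $\operatorname{poly}(L)$.

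Taking real parts at most doubles the rank. The entrywise error is at most $e^{-22L}$, so the Frobenius error is at most $ne^{-22L}\le\delta$. ∎

#### 6.2.3 The algorithm

Use Lemma 5.2 to assemble $\widetilde A_0\in\mathscr H(q)$ with $\|\widetilde A_0-A_0\|_F\le\delta$, increasing $q=\operatorname{poly}(L)$ if necessary. Starting from $\widetilde X_0=I$, compute
$$Y_t=2\widetilde X_t-\widetilde X_t\widetilde A_0\widetilde X_t,\qquad\widetilde X_{t+1}=\mathcal T_qY_t,\qquad0\le t<t_*=\lceil5L\rceil.$$
By Section 6.2.1, the total cost is $n\operatorname{poly}(L)$.

Put $R_t=\widetilde X_t-X_t$. Then
$$Y_t-X_{t+1}=2R_t-R_tA_0X_t-X_tA_0R_t-R_tA_0R_t-\widetilde X_t(\widetilde A_0-A_0)\widetilde X_t.$$
As long as $\|R_t\|_F\le1$, (6.2) gives
$$\|Y_t-X_{t+1}\|_F\le5\|R_t\|_F+4\epsilon^{-2}\delta.$$
By (6.1) and Lemma 6.2,
$$\|R_{t+1}\|_F\le2\|Y_t-X_{t+1}\|_F+2\delta\le10\|R_t\|_F+10\epsilon^{-2}\delta.$$
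Since $R_0=0$, induction shows that
$$\|R_t\|_F\le10^{t+1}\epsilon^{-2}\delta\le e^{-2L}\qquad\text{for }t\le t_*.$$
Also $\|X_{t_*}-A_0^{-1}\|_2\le e^{-2L}$ by (6.2). Hence $X=\widetilde X_{t_*}/(2e^L)$ belongs to $\mathscr H(q)$ and satisfies $\|X-A^{-1}\|_2\le e^{-L}$. ∎

### 6.3 Proof of Corollary 4.3

By (3.4) and $\|K\|_2\lesssim n$, condition (4.1) holds with $D=0$ and $L=C\log(n/(\varepsilon\underline h))$. Put $\widetilde a=Xy$. Then
$$\|K^{1/2}(\widetilde a-a)\|_2\le\|K\|_2\,\|X-K^{-1}\|_2\,\|K^{1/2}a\|_2\le\varepsilon\|K^{1/2}a\|_2,$$
provided $C$ is large enough. ∎

### 6.4 Proof of Theorem 4.4

Normalize $\|f\|_{\mathcal H^r}=1$. Let $f_N$ be the trigonometric interpolant of $f$, computed by the fast Fourier transform. The classical interpolation estimate gives
$$\|\chi(f-f_N)\|_{\mathcal H^s}\lesssim m^{-(r-s)/d}.$$
The left side bounds $|\mathcal R_f(a)-\mathcal R_{f_N}(a)|$ for every $a$.

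The minimizer of $\mathcal R_{f_N}$ is $a_*=A^{-1}y$, where
$$y_j=\int u(x)\sigma_k(\theta_j\cdot\widetilde x)\,dx,\qquad u=\chi(I-\bigtriangleup)^s(\chi f_N).$$
Moreover,
$$\mathcal R_{f_N}(a)^2=\mathcal R_{f_N}(a_*)^2+\|A^{1/2}(a-a_*)\|_2^2.$$
By Theorem 4.2, applied with a multiple of $L$, it suffices to compute $y$ to accuracy $e^{-CL}$ for any fixed $C$. We call errors of this size negligible. The computation is the usual Fourier method for the Radon transform.

The functions $\chi f_N$ and $u$ are sums of exponentials multiplied by fixed compactly supported Gevrey functions. Their Fourier transforms are therefore bounded by
$$Cm^C\exp\big(-c\operatorname{dist}(\xi,[-N,N]^d)^{1/\gamma}\big).$$
Their tails beyond a radius $N_1=O(N)+\operatorname{poly}(L)$ are negligible, and we take $N_1\ge L$. On a grid with $O(N_1)$ points in each direction, fast Fourier transforms give the values of $u$. The trapezoidal rule on this grid gives the moments of $u$ up to order $k$, and represents $\widehat u(\xi)$ for $|\xi|\le N_1$, with negligible errors.

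If $|b_j|\ge|w_j|$, the neuron is a polynomial on $\mathbb B^d$, so $y_j$ is determined by these moments.

Otherwise, put $\omega=w_j/|w_j|$ and $\tau=b_j/|w_j|$. Then $|\omega\cdot x+\tau|<\pi$ on $\mathbb B^d$. Expand $\sigma_k(t)=\sum_l\alpha_le^{\mathrm ilt}$ in $\mathcal L^2(-\pi,\pi)$; the coefficients are explicit and bounded. We obtain
$$y_j=|w_j|^k\sum_{l\in\mathbb Z}\alpha_le^{\mathrm il\tau}\,\widehat u(-l\omega).\tag{6.4}$$
The terms with $|l|>N_1$ are negligible.

Write $\omega$ in spherical angles $\vartheta\in\mathbb T^{d-1}$. When $d=1$, treat $\omega=\pm1$ separately. For $|l|\le N_1$, the periodic function $\widehat u(-l\omega(\vartheta))$ is entire and bounded by $e^{CN_1}$ on $|\operatorname{Im}\vartheta|_\infty\le1$. Trigonometric interpolation of degree $O(N_1)$ therefore approximates it with negligible error.

By (T2), we can evaluate $\widehat u$ at all $O(N_1^d)$ points required for this interpolation. A fast Fourier transform in $\vartheta$ turns the sum in (6.4) into a trigonometric polynomial in $(\vartheta,\tau)$ of degree $O(N_1)$. A second application of (T2) evaluates it at the given parameters.

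The total cost is $(N_1^d+n)\operatorname{poly}(L)\le(m+n)\operatorname{poly}(L)$. ∎
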